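\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newtheorem*{prob*}{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{{\tt T}}
\newcommand{\F}{{\tt F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bo}{\mathbf{o}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\polylog}{polylog}

\title{One sample costs as much as the whole solution:\\
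near-optimal two-party communication bounds for linear regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quantum and quantum-inspired algorithms for linear regression return a sample from the solution rather than the solution itself. We ask whether this weaker goal saves classical communication when the rows are divided between two players. For $n$ unknowns and condition number $\kappa$ at least a fixed power of $\log n$, we show that in the worst case it saves at most polylogarithmic factors. Drawing one sample, to a small constant accuracy, takes $\widetilde\Theta(n\min\{\kappa,n\})$ bits. The previous lower bound was $\Omega(n)$, and our hard instances can be solved with $\widetilde O(\kappa)$ qubits. Up to a factor $n^{\delta}$, for any fixed $\delta>0$, the lower bound holds even if the normalised solution is promised to be close to one of two fixed basis vectors. We derive analogous sampling lower bounds for principal component analysis and Hamiltonian simulation. The proof hides each input bit of a communication problem in a weak correlation between two random matrices, and recovers it inside a linear system that counts eigenvalues.
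\end{abstract}

\section{Introduction}

A quantum algorithm for the linear regression $\bx_*=\arg\min_\bx\|A\bx-\bb\|$ prepares a state proportional to $\bx_*$. Measuring this state gives an index $i$ with probability $|(\bx_*)_i|^2/\|\bx_*\|^2$. Following Tang \cite{tang}, such an algorithm is compared with classical algorithms that also only have to produce an index. These quantum-inspired algorithms can be far cheaper than any algorithm that writes down $\bx_*$ \cite{chia,bakshi}.

Mande and Shao \cite{mande} began the study of their limitations. They divide the rows of $A$ and $\bb$ among several players and observe that the players can simulate a quantum-inspired algorithm. Lower bounds then follow from the communication complexity of sampling from $\bx_*$. Stronger results have since been proved in the query model: an exponential separation for sparse systems \cite{gronlund}, and the optimality of the quartic dependence on the Frobenius norm \cite{chakrabarti}. These results do not determine the communication complexity, since a player may compute arbitrary functions of her rows.

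That question has remained open even for two players. Let $n$ be the number of unknowns and $\kappa$ the condition number. Montanaro and Shao \cite{ms} showed that $\widetilde O(\kappa)$ qubits suffice for consistent systems, and placed the classical complexity between $\Omega(n)$ and $\widetilde O(n^2)$. The two-player reductions in \cite{mande} also stop at $\Omega(n)$. The obvious classical protocols compute all of $\bx_*$, either by $\widetilde O(\kappa)$ steps of an iterative method or by sending a Gram matrix. Can the players do better if they only want one sample? We show that they cannot.

\subsection{Main results}

\begin{prob*}[Two-party linear regression]
Alice holds some rows $A^{(1)},\bb^{(1)}$ of $A\in\R^{m\times n}$ and $\bb\in\R^m$, and Bob holds the remaining rows $A^{(2)},\bb^{(2)}$. Here $m\le n^{O(1)}$, the entries are fixed-point numbers with $O(\log n)$ bits, all $n$ singular values of $A$ lie in $[1/\kappa,1]$, and $\bx_*=A^+\bb\neq 0$. The goal is to sample from $\bx_*$.
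\end{prob*}

Protocols may use shared randomness and any number of rounds. The notation $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hides powers of $\log n$. In the next two theorems $c$ is an absolute constant.

\begin{thm}[One sample]\label{thm:sample}
There is a constant $\varepsilon_0>0$ such that, for $\kappa\ge\log^c n$, the communication complexity of $\varepsilon_0$-approximately sampling from $\bx_*$ is $\widetilde\Theta(n\min\{\kappa,n\})$. The lower bound holds even if $A$ is square, $\bb$ is known to both players, and $1/2\le\|\bx_*\|\le2$.
\end{thm}

So for every $\kappa$ between $\log^c n$ and $n$, quantum communication saves a factor of $\widetilde\Omega(n)$. Almost all of the classical cost remains when the solution carries a single bit.

\begin{thm}[One bit]\label{thm:bit}
Fix $\delta,\varepsilon\in(0,1/2)$ and let $\kappa\ge\log^c n$. Suppose that $A$ is square and that $\bx_*/\|\bx_*\|$ is promised to be within distance $\varepsilon$ of one of the standard basis vectors $\ket1,\ket2$. Deciding which, with probability at least $2/3$, requires $\Omega(n^{1-\delta}\min\{\kappa,n\})$ bits.
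\end{thm}

Table \ref{table} also lists consequences for two other problems studied in \cite{mande}. Our bounds pass to any algorithm that two players can simulate. For instance, a streaming algorithm that makes $p$ passes over the rows with $S$ bits of memory needs $pS=\widetilde\Omega(n\min\{\kappa,n\})$ for the task in Theorem \ref{thm:sample}. The same lower bound holds for the number of probes to polynomially many $O(\log n)$-bit cells, each an arbitrary function of one player's rows.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|c|}
\hline
Problem & Quantum & Classical, earlier & Classical, this paper\\ \hline
Regression, one sample & $\widetilde O(\kappa)$ \cite{ms} & $\Omega(n)$ \cite{ms,mande} & $\widetilde\Theta(n\min\{\kappa,n\})$\\
Regression, one bit & $\widetilde O(\kappa)$ \cite{ms} & & $\Omega(n^{1-\delta}\min\{\kappa,n\})$\\
PCA with gap $\Delta$ & & $\Omega(n)$ \cite{mande} & $\widetilde\Omega(n\min\{\Delta^{-1/2},n\})$\\
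Hamiltonian simulation & $\widetilde O(t)$ \cite{ms} & $\Omega(n)$ \cite{ms,mande} & $\widetilde\Omega(n\min\{t,n\})$\\ \hline
\end{tabular}
\caption{Two-party communication complexity at small constant error. The quantum bounds for regression are for consistent systems. The last column assumes that $\kappa$, $\Delta^{-1/2}$ and the evolution time $t$ are at least a fixed power of $\log n$.}
\label{table}
\end{table}

Earlier lower bounds for computing the whole solution are of a different kind. The bound $\Omega(n^2)$ of \cite{vww} is for exact solutions, with no restriction on $\kappa$. The bounds of \cite{alistarh,ghadiri} capture the dependence on the precision and on the number of players. Those of \cite{dagan} are for one-way protocols. Lower bounds that grow polynomially with $\kappa$ are known for protocols obeying a linear-span restriction \cite{arjevani} and for matrix--vector queries \cite{derezinski}.

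\subsection{Summary of main ideas}

Two natural approaches fail. One can write a quantum protocol with $\kappa$ rounds as a linear system, as in \cite{hhl}. But the clock multiplies the dimension by $\kappa$, and the resulting system is solved with $\widetilde O(n)$ bits. One can also put many hard instances on the diagonal. This helps when the whole solution is required, but a sample visits only one block.

We start from a problem of dimension $D=n/\kappa$ which needs about $D$ bits classically, and which is solved by a short quantum circuit whose dependence on the inputs is through sign flips. We then make each sign expensive to learn. This takes two steps.

\emph{Hiding a sign.} We replace a sign $\sigma$ by two long random strings, one for each player, with correlation $\sigma\rho$, where $\rho\approx1/\kappa$. This is the distributional form of Gap-Hamming. We show that the replacement multiplies the classical cost by about $\rho^{-2}$, whatever the problem. By an inequality of Hadar, Liu, Polyanskiy and Shayevitz \cite{hlps}, a $C$-bit protocol on the strings yields a protocol on the original inputs with external information cost $O(\rho^2C)$. The latter can be compressed \cite{bbcr}. The lower bound becomes $D\kappa^2=n\kappa$.

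\emph{Reading a sign.} A linear system must now recover $\sigma$, which takes about $\kappa^2$ bits to learn, using only $\kappa$ unknowns and condition number $\kappa$. The players turn their strings into Gaussian matrices of size $h\approx\kappa$. The correlation rescales the sum of these matrices by about $1+\sigma\rho/2$. Since the eigenvalues are rigid, the number of them above a fixed threshold reveals $\sigma$. We build a chain of $O(\log^2h)$ matrix equations that has an approximate kernel when this number is large and has none when it is small. From the chain we obtain a block of equations that multiplies an amplitude by approximately $\sigma$.

Gap-Hamming was reduced to trace estimation in \cite{hutch}, and distributed eigenvalue counting was studied in \cite{zwj}. Our chain uses the geometrically spaced shifts of Newman's rational approximation \cite{newman}. It resembles the domain-wall operators of lattice field theory \cite{kaplan,chiu}, which also turn an eigenvalue count into zero modes. The additional work here is to weight the chain so that the condition number is nearly linear in $h$.

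\subsection{Outline of the paper}

Section \ref{sec:prelim} collects the known results that we use. Section \ref{sec:reduction} states and proves the general reduction. Section \ref{sec:lower} applies it to the problems in Table \ref{table}. Section \ref{sec:open} lists some open problems.

\section{Preliminaries}\label{sec:prelim}

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_\F$ for the Frobenius norm, and $A^+$ for the pseudoinverse. Logarithms are to base $2$, but information is measured in nats. For $\bv\ne0$ let $\D_\bv(i)=|v_i|^2/\|\bv\|^2$. To \emph{$\varepsilon$-approximately sample} from $\bv$ is to output an index whose distribution is within $\ell_1$ distance $\varepsilon$ of $\D_\bv$. If $\bu$ is a unit vector, Cauchy--Schwarz gives
\begin{equation}\label{eq:tv}
\|\D_\bv-\D_\bu\|_1\le 2\,\big\|\bv/\|\bv\|-\bu\big\|\le4\|\bv-\bu\| .
\end{equation}

\subsection{Communication complexity}

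The cost of a protocol is the largest number of bits it ever sends. Suppose it has public coins $W$ and transcript $\Pi$, and possibly private coins. Its \emph{external information cost} under an input distribution $\mu$ is $I(\Pi;x,y\mid W)$.

\begin{prop}[Barak, Braverman, Chen and Rao \cite{bbcr}]\label{prop:bbcr}
Fix $\varepsilon>0$. Suppose a protocol has cost $C\ge2$, has external information cost $I$ under $\mu$, and announces its output. Then there is a public-coin protocol of cost $O((1+I)\polylog C)$ such that, under $\mu$, the joint distributions of input and output in the two protocols are within $\ell_1$ distance $\varepsilon$.
\end{prop}

For $N$ a power of two, let $\mathsf H_N$ be the orthogonal Hadamard matrix and let $\ket{+}=N^{-1/2}(1,\dots,1)^\T$.

\begin{prop}[Montanaro \cite{montanaro}]\label{prop:dfs}
There is a constant $\varepsilon_{\rm F}>0$ with the following property. If Alice and Bob hold $N\times N$ diagonal sign matrices $Z_1$ and $Z_2$, then $\varepsilon_{\rm F}$-approximately sampling from $\mathsf H_NZ_2Z_1\ket+$ requires $\Omega(N)$ bits.
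\end{prop}

The next problem is the $k$-fold Forrelation of Aaronson and Ambainis \cite{aa}, composed with inner product.

\begin{defn}[Distributed $k$-Forrelation]\label{defn:forr}
For $j\in[k]$ and $i\in[N]$, Alice has $x_{ji}\in\{0,1\}^b$ and Bob has $y_{ji}\in\{0,1\}^b$. Let $S_j$ be the diagonal matrix with entries $(-1)^{x_{ji}\cdot y_{ji}}$, and let
\[
\varphi=\langle+|\,S_k\mathsf H_NS_{k-1}\cdots\mathsf H_NS_1\ket+ .
\]
The goal is to decide whether $\varphi\ge2^{-5k}$ or $|\varphi|\le2^{-5k}/2$, given that one of these holds.
\end{defn}

\begin{prop}[\cite{bansal,cfkmp}]\label{prop:forr}
For each fixed $k\ge2$ and a suitable $b=O(\log N)$, distributed $k$-Forrelation has bounded-error communication complexity $\Omega(N^{1-1/k}/\polylog N)$.
\end{prop}

This combines the query lower bound of Bansal and Sinha \cite{bansal} (see also \cite{ssw}) with the lifting theorem of Chattopadhyay, Filmus, Koroth, Meir and Pitassi \cite{cfkmp}.

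\subsection{Some background on random matrices}

An $\ell\times\ell$ GUE matrix is $\ell^{-1/2}\sum_\alpha g_\alpha E_\alpha$, where the $E_\alpha$ are an orthonormal basis of the Hermitian matrices and the $g_\alpha$ are independent standard Gaussians. Let $\Phi(t)$ be the mass of $[t,\infty)$ under the semicircle density $\frac1{2\pi}\sqrt{4-u^2}$ on $[-2,2]$.

\begin{prop}[Eigenvalue rigidity \cite{taovu}]\label{prop:rigid}
There is a constant $c_1\ge1$ such that, with probability $1-O(1/\ell)$, the following holds for all real $t$. The number of eigenvalues of an $\ell\times\ell$ GUE matrix in $[t,\infty)$ differs from $\ell\,\Phi(t)$ by at most $\log^{c_1}\ell$.
\end{prop}

Tao and Vu bound the probability of a deviation $T$ at a fixed $t$ by $\ell^{O(1)}\exp(-T^{\Omega(1)})$. The statement above follows by a union bound over the $\ell$-quantiles of $\Phi$ and monotonicity. See \cite{cflw} for the sharp size of the typical deviation.

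We also use three standard facts. Let $G$ be a $p\times P$ matrix of independent $N(0,1/h)$ entries, with $p,P\le h$. First, $\|G\|\le3$ except with probability $e^{-\Omega(h)}$, and the same holds for a GUE matrix of size $h/2$. Second, $\E\|FGE\|_\F^2=\|F\|_\F^2\|E\|_\F^2/h$ for fixed matrices $F,E$. Third, if $P\le p-2$, the mean of the inverse Wishart distribution gives
\begin{equation}\label{eq:wishart}
\E\|FG^+\|_\F^2=\frac{h}{p-P-1}\|F\|_\F^2\le h\|F\|_\F^2 .
\end{equation}

\section{The reduction}\label{sec:reduction}

\begin{defn}[Sign program]
Let Alice's input $x$ and Bob's input $y$ range over finite sets. A \emph{sign program} of width $D$ and length $q$ consists of a fixed unit vector $\psi_0\in\R^D$, fixed real $D\times D$ matrices $U_1,\dots,U_q$ of norm at most $1$, and diagonal sign matrices $Z_1,\dots,Z_q$, each depending only on $x$ or only on $y$. Its value is
\[
\psi(x,y)=U_qZ_q\cdots U_1Z_1\psi_0 .
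\]
\end{defn}

The following theorem says that paying a factor $\kappa$ in dimension, with condition number $\kappa$, gains a factor of about $\kappa^2$ in classical communication.

\begin{thm}\label{thm:reduction}
There is an absolute constant $c$ such that the following holds for each fixed $\varepsilon>0$ and all large $n$. Consider a sign program of width $D$ and length $q\le\log^2n$, and let $\log^cn\le\kappa\le n/D$. To each input $(x,y)$ we can assign a random $n\times n$ instance $(A,\bb)$ of two-party linear regression, with singular values always in $[1/\kappa,1]$ and with $\bb$ fixed, such that:
\begin{enumerate}
\item[(i)] $\E\,\|A^{-1}\bb-(\psi(x,y),0)\|\le\varepsilon$.
\item[(ii)] Given any protocol on $(A,\bb)$ with cost $C\le n^3$ and output in $[n]$, there is a protocol on $(x,y)$ of cost at most $(1+C/\kappa^2)\log^cn$ that simulates it. That is, for every $(x,y)$, its output distribution is within $\ell_1$ distance $\varepsilon$ of the output distribution of the given protocol on the random instance.
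\end{enumerate}
\end{thm}

\subsection{Hiding signs in weak correlations}

The first lemma is due to Hadar, Liu, Polyanskiy and Shayevitz \cite{hlps}, who obtain the sharp constant. We include a short proof of the form we need.

\begin{lem}\label{lem:hlps}
Let $(X_l,Y_l)$, $l\in[N]$, be independent pairs of uniform signs with $|\E X_lY_l|\le\rho\le1/20$. Let $\Pi$ be the transcript of a deterministic protocol of cost $C$ on $(X,Y)$. Write $P$ for the joint law, and $P^0$ for the joint law when $X$ and $Y$ are independent and uniform. Then $\KL(P_{\Pi Y}\|P^0_{\Pi Y})\le120\rho^2C$.
\end{lem}

\begin{proof}
Put
\[
\Delta=I(X;Y)-I(X;Y|\Pi)=I(\Pi;X)-I(\Pi;X|Y),\qquad J=I(\Pi;X|Y)+I(\Pi;Y|X).
\]
Under $P^0$, the inputs are independent given $\Pi$. So by the chain rule,
\[
I(X;Y)=\KL(P_{XY\Pi}\|P^0_{XY\Pi})=\KL(P_{\Pi Y}\|P^0_{\Pi Y})+\E\,\KL(P_{X|\Pi Y}\|P^0_{X|\Pi}).
\]
The last term is at least $I(X;Y|\Pi)$. Hence the divergence in the lemma is at most $\Delta$. As $J\le2C$, it suffices to prove $\Delta\le60\rho^2J$.

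First let $N=1$, and allow private coins. Condition on a partial transcript after which Alice sends a bit $U$, and call the conditional law $Q$. Then $Q(u,v)\propto P_{XY}(u,v)f(u)g(v)$ for some $f,g\ge0$. It follows that $|Q_{Y|X}(v|u)-Q_Y(v)|\le5\rho\,Q_Y(v)$. Since $U$ and $Y$ are independent given $X$,
\[
|Q_{Y|U}(v)-Q_Y(v)|\le5\rho\,Q_Y(v)\,\|Q_{X|U}-Q_X\|_1 .
\]
Bounding $\KL$ by $\chi^2$ and using Pinsker's inequality gives $I(U;Y)\le50\rho^2I(U;X)$ under $Q$. Also $I(U;X)=I(U;Y)+I(U;X|Y)$, so $I(U;Y)\le60\rho^2I(U;X|Y)$. The bit $U$ contributes $I(U;Y)$ to $\Delta$ and $I(U;X|Y)$ to $J$. Bob's bits are symmetric, and summing over all bits proves the case $N=1$.

In general let $V_l=(X_{<l},Y_{>l})$. Given $V_l$, the transcript is that of a private-coin protocol on $(X_l,Y_l)$, in which Alice samples $X_{>l}$ and Bob samples $Y_{<l}$. Let $\Delta_l,J_l$ be the two quantities for this protocol, averaged over $V_l$. The chain rule and the independence of the pairs give
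\begin{gather*}
I(\Pi;X)\le\sum_lI(\Pi;X_l|V_l),\\
I(\Pi;X|Y)\ge\sum_lI(\Pi;X_l|Y_l,V_l),\qquad I(\Pi;Y|X)\ge\sum_lI(\Pi;Y_l|X_l,V_l).
\end{gather*}
Therefore $\Delta\le\sum_l\Delta_l\le60\rho^2\sum_lJ_l\le60\rho^2J$.
\end{proof}

\begin{prop}\label{prop:hide}
Fix $\varepsilon>0$ and let $\rho\le1/20$. Let $\sigma_1,\dots,\sigma_N$ be signs, each depending only on $x$ or only on $y$. Given $(x,y)$, let $(X_l,Y_l)$ be independent pairs of uniform signs with $\E X_lY_l=\sigma_l\rho$. Suppose a protocol on $(X,Y)$ has cost $C\ge2$ and announces an output from a finite set. Then some protocol on $(x,y)$ of cost $O((1+\rho^2C)\polylog C)$ reproduces its output distribution within $\ell_1$ distance $\varepsilon$, for every $(x,y)$.
\end{prop}

\begin{proof}
Split the strings as $X=(X',X'')$ and $Y=(Y',Y'')$, so that Alice knows the signs of the first part and Bob knows those of the second. The players generate the strings as follows.
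\begin{itemize}
\item The strings $Y'$ and $X''$ are uniform public coins.
\item Alice sets $X'_l=\sigma_l\zeta_lY'_l$ and Bob sets $Y''_l=\sigma_l\zeta_lX''_l$. Here the $\zeta_l$ are independent \emph{private} signs of mean $\rho$.
\end{itemize}
The strings have the required law. The players then run the given protocol on them, with all of its coins made public. We bound the external information cost of the resulting protocol on $(x,y)$.

Fix the coins of the given protocol. The indicator of a transcript $\pi$ is then a product $f_\pi(X)g_\pi(Y)$. Given $W=(Y',X'')$ and $(x,y)$, the strings $X'$ and $Y''$ are independent. So $\pi$ has probability $\alpha_\pi\beta_\pi$, where
\[
\alpha_\pi=\E[f_\pi(X)\mid W,x],\qquad \beta_\pi=\E[g_\pi(Y)\mid W,y].
\]
Let $\alpha^0_\pi,\beta^0_\pi$ be the same quantities when $\rho=0$. Then $\alpha^0_\pi\beta^0_\pi$ is a distribution on transcripts that depends on $W$ but not on $(x,y)$. Hence, for every input distribution $\mu$,
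\[
I(\Pi;x,y\mid W)\le\E\ln\frac{\alpha_\Pi}{\alpha^0_\Pi}+\E\ln\frac{\beta_\Pi}{\beta^0_\Pi}.
\]
In the first term, condition on $x,y,X'',Y''$. What remains is a deterministic protocol on $(X',Y')$. Given $Y'$, its transcript is $\pi$ with probability $\alpha_\pi g_\pi(Y)$. If $X'$ were independent of $Y'$, this probability would be $\alpha_\pi^0g_\pi(Y)$. The conditional expectation is therefore the divergence in Lemma \ref{lem:hlps}. The second term is symmetric, so the external information cost is at most $240\rho^2C$.

For each $\mu$, Proposition \ref{prop:bbcr} now gives a protocol of the stated cost whose $\ell_1$ error is at most $\varepsilon$ on average over $\mu$. The input--output channels of public-coin protocols of this cost form a compact convex set. The average error is convex in the channel and linear in $\mu$. By the minimax theorem, a single protocol has error at most $\varepsilon$ on every input.
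\end{proof}

\subsection{Counting eigenvalues with linear equations}

Let $h$ be large, let $p\le h$, and let $\eta\in[1/h,1]$ be a power of two. Put $R=\lceil2\log h\rceil$, so that $3^{-R}\le h^{-3}$. Let $s_1\ge\dots\ge s_L$ list each of $1,\frac12,\frac14,\dots,\eta$ exactly $R$ times, and let $s_0=1$. Set
\[
d=(L+1)h=O(h\log^2h),\qquad\lambda=1/d .
\]
Let $H$ be a real symmetric $h\times h$ matrix and let $G\in\R^{p\times h}$. Define a matrix $B=B(H,G)$ with $d$ columns, which sends $\bz=(\bz_0,\dots,\bz_L)$ to $\be=(\be_0,\dots,\be_{L+1})$, by
\begin{equation}\label{eq:chain}
\be_0=G\bz_0,\qquad
\be_j=(H+s_j)\bz_j-\sqrt{\frac{s_{j-1}}{s_j}}\,(H-s_j)\bz_{j-1}\quad(j\in[L]),\qquad
\be_{L+1}=\bz_L .
\end{equation}
The matrix $B$ is affine in $H$. In the variables $\bu_j=\sqrt{s_j}\,\bz_j$, the middle equations read
\begin{equation}\label{eq:chain2}
\sqrt{s_j}\,\be_j=(H+s_j)\bu_j-(H-s_j)\bu_{j-1}.
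\end{equation}
We measure the dimension of the approximate kernel of $B$ by
\[
\nu=\tr\Theta,\qquad\text{where}\quad\Theta=\lambda^2(\lambda^2+B^\T B)^{-1}.
\]

\begin{lem}\label{lem:count}
Suppose that $\|H\|\le1$ and that, for every $s\ge\eta$, the matrix $H$ has at most $8hs$ eigenvalues in $[-s,s]$. Let $G$ have independent $N(0,1/h)$ entries.
\begin{enumerate}
\item[(a)] If $H$ has at least $p+r$ eigenvalues in $[\eta,1]$, then $\nu\ge r/2$.
\item[(b)] If $H$ has at most $p-2$ eigenvalues in $[0,1]$, then $\E\nu=O(1)$.
\end{enumerate}
\end{lem}

\begin{proof}
For $\theta\ge0$, each ratio $(\theta-s_j)/(\theta+s_j)$ has absolute value at most $1$. Its absolute value is at most $1/3$ if $s_j\le\theta<2s_j$.

(a) The span of the eigenvectors with eigenvalue at least $\eta$ meets $\ker G$ in dimension at least $r$. For $\bu_0$ in this intersection, put $\bu_j=\frac{H-s_j}{H+s_j}\bu_{j-1}$, where $H$ is restricted to that span. Then $\be_0,\dots,\be_L$ vanish. For each eigenvalue involved, $R$ of the ratios are at most $1/3$. Thus
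\[
\|B\bz\|=\|\bz_L\|\le3^{-R}\eta^{-1/2}\|\bz_0\|\le\lambda\|\bz\| .
\]
So $B^\T B$ has $r$ eigenvalues at most $\lambda^2$, and each contributes at least $1/2$ to $\nu$.

(b) We construct a left inverse $\mathcal L$ of $B$ with $\E\|\mathcal L\|_\F^2=O(d^2)$. This suffices, because then $B^+=\mathcal LBB^+$ and $\nu\le\lambda^2\|B^+\|_\F^2\le\lambda^2\|\mathcal L\|_\F^2$.

Work in an orthonormal eigenbasis of $H$. Write $\bu_0=(\bu_0^{\ge},\bu_0^{<})$ and $G=(G_{\ge},G_{<})$ according to whether the eigenvalue is nonnegative or negative. The two blocks of $G$ are independent Gaussian matrices. In a coordinate with eigenvalue $\theta$, we solve \eqref{eq:chain2} in the direction in which it contracts:
\begin{align*}
\theta\ge0:&\qquad u_j=\frac{\theta-s_j}{\theta+s_j}u_{j-1}+\frac{\sqrt{s_j}}{\theta+s_j}e_j;\\
\theta<0:&\qquad u_{j-1}=\frac{\theta+s_j}{\theta-s_j}u_j-\frac{\sqrt{s_j}}{\theta-s_j}e_j,\qquad u_L=\sqrt{s_L}\,e_{L+1}.
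\end{align*}
This gives $\bu_0^{<}=\mathcal E\be$ and $\bz=\mathcal N\be+\mathcal F\bu_0^{\ge}$, for matrices $\mathcal E,\mathcal N,\mathcal F$ that do not depend on $G$. The block $G_\ge$ is almost surely injective, so the first equation of \eqref{eq:chain} determines $\bu_0^\ge$. We obtain the left inverse
\begin{equation}\label{eq:left}
\mathcal L\be=\mathcal N\be+\mathcal FG_\ge^+\be_0-\mathcal FG_\ge^+G_<\mathcal E\be .
\end{equation}

In both recursions, the coefficient of $e_j$ in any $u_i$ is at most $\sqrt{s_j}/(|\theta|+s_j)$ in absolute value for $j\in[L]$, and at most $1$ for $j=L+1$. Grouping the eigenvalues dyadically, for $s\ge\eta$ we have
\[
\sum_\theta\frac{s}{(|\theta|+s)^2}\le8h+\sum_{k\ge0}\frac{8h\,2^{k+1}}{4^k}=40h .
\]
Hence $\|\mathcal E\|_\F^2=O(Lh)$ and $\|\mathcal N\|_\F^2\le\sum_{i=0}^Ls_i^{-1}\cdot O(Lh)=O(L^2h^2)$.

The block of $\mathcal F$ that produces $\bz_j$ has squared Frobenius norm
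\[
\frac1{s_j}\sum_{\theta\ge0}\ \prod_{1\le i\le j}\Big(\frac{\theta-s_i}{\theta+s_i}\Big)^2 .
\]
At most $16hs_j$ eigenvalues lie in $[0,2s_j)$. For any larger $\theta$, the power of two $s$ with $s\le\theta<2s$ exceeds $s_j$. All $R$ copies of $s$ then appear in the product, which is therefore at most $9^{-R}\le s_j$. So the block contributes at most $17h$, and $\|\mathcal F\|_\F^2=O(Lh)$.

By \eqref{eq:wishart} and the independence of the blocks of $G$,
\[
\E\|\mathcal FG_\ge^+\|_\F^2=O(Lh^2),\qquad
\E\|\mathcal FG_\ge^+G_<\mathcal E\|_\F^2=\frac{\|\mathcal E\|_\F^2}{h}\,\E\|\mathcal FG_\ge^+\|_\F^2=O(L^2h^2).
\]
Each term of \eqref{eq:left} thus has expected squared Frobenius norm $O(d^2)$.
\end{proof}

\subsection{Reading a hidden sign}

\begin{prop}\label{prop:gadget}
Let $h$ be a large even integer, let $\log^{c_1+1}h\le K\le\sqrt h$, and put $\rho=K/h$. There are integers $d=O(h\log^2h)$ and $N$, and a rule using public coins, with the following properties. The rule turns $X,Y\in\{\pm1\}^N$ into a real square matrix $M=M^{(1)}(X)+M^{(2)}(Y)$ of size at most $3d$, and provides a public vector $\bv$ with $\|\bv\|\le1$. Writing $a=2\bv^\T M^{-1}\bv-1$:
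\begin{enumerate}
\item[(i)] For all strings and coins, $\|M^{(1)}\|$ and $\|M^{(2)}\|$ are $O(1)$, and
\[
\|M^{-1}\|\le d,\qquad\|M^{-1}\bv\|,\ \|\bv^\T M^{-1}\|\le\sqrt d/2,\qquad|a|\le1 .
\]
\item[(ii)] Let $\sigma\in\{\pm1\}$. If the $(X_l,Y_l)$ are independent pairs of uniform signs with correlation $\sigma\rho$, then $\E(a-\sigma)^2=O(K^{-1/2})$.
\end{enumerate}
\end{prop}

\begin{proof}
We first give the players Gaussians instead of signs. Let $\ell=h/2$. Each player has $\ell^2$ standard Gaussians, which form independent pairs of correlation $\sigma\rho$, and assembles them into a GUE matrix. Identifying $\mathbb C^\ell$ with $\R^h$ turns these into real symmetric matrices $\mathsf X,\mathsf Y$, and doubles the multiplicity of each eigenvalue.

Let $\Lambda=\log^{c_1}h$, let $\eta$ be the power of two with $\Lambda\le h\eta<2\Lambda$, and let $p=\lfloor h\Phi(1)\rfloor$. Define $d$ and $\lambda$ as above. The public coins are the Gaussian matrix $G$ and a uniform vector $\xi\in\{\pm1\}^d$. If any of $\mathsf X,\mathsf Y,G$ has norm greater than $3$, replace it by zero. Set
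\[
H=\frac{\mathsf X+\mathsf Y-\sqrt2\,I}{8},\qquad B=B(H,G),\qquad
\bv=\frac{K^{-1/4}}{\sqrt d}\begin{pmatrix}\xi\\0\end{pmatrix},\qquad
M=\begin{pmatrix}\lambda I&B^\T\\-B&\lambda I\end{pmatrix}+\bv\bv^\T .
\]
Note that $\|H\|\le1$. Let $M^{(1)}$ be the part of $M$ that is linear in $\mathsf X$, and let $M^{(2)}$ be the rest. Both have norm $O(1)$, by \eqref{eq:chain} and $s_{j-1}/s_j\le2$.

(i) For every $\by$ we have $\by^\T M\by=\lambda\|\by\|^2+(\bv^\T\by)^2$. So $\|M^{-1}\|\le1/\lambda=d$. Taking $\by=M^{-1}\bv$ and $\alpha=\bv^\T\by$ gives $\lambda\|\by\|^2=\alpha-\alpha^2$. Hence $0\le\alpha\le1$ and $\|\by\|^2\le d/4$. The same argument applies to $M^\T$.

(ii) The top left block of $(M-\bv\bv^\T)^{-1}$ is $\lambda(\lambda^2+B^\T B)^{-1}=d\,\Theta$. By the Sherman--Morrison formula,
\begin{equation}\label{eq:a}
a=\frac{\gamma-\sqrt K}{\gamma+\sqrt K},\qquad\text{where}\quad\gamma=\xi^\T\Theta\xi\ge0 .
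\end{equation}
Over the choice of $\xi$, the mean of $\gamma$ is $\nu$ and its variance is at most $2\|\Theta\|_\F^2\le2\nu$.

Since $|a-\sigma|\le2$, we may ignore events of probability $O(1/h)$. In particular, we may ignore the replacements by zero. The sum of the two GUE matrices is $\sqrt{2(1+\sigma\rho)}$ times a GUE matrix. By Proposition \ref{prop:rigid}, we may assume that for all $t$ the number of eigenvalues of $H$ in $[t,\infty)$ is within $2\Lambda$ of
\[
h\,\Phi\Big(\frac{1+4\sqrt2\,t}{\sqrt{1+\sigma\rho}}\Big).
\]
As $|\Phi'|\le1/\pi$, the interval $[-s,s]$ contains at most $4hs+4\Lambda\le8hs$ eigenvalues when $s\ge\eta$. So Lemma \ref{lem:count} applies. For $t\in\{0,\eta\}$, a Taylor expansion shows that the count is
\[
p+\frac{\sqrt3}{4\pi}\,\sigma K+O(\Lambda),
\]
where we used $h\rho^2\le1$. Note that $\Lambda=o(K)$ and $\sqrt3/(4\pi)>1/8$.

If $\sigma=-1$, then Lemma \ref{lem:count}(b) and \eqref{eq:a} give $\E|a+1|\le2\,\E\gamma/\sqrt K=O(K^{-1/2})$. If $\sigma=1$, then Lemma \ref{lem:count}(a) gives $\nu\ge K/16$. By Chebyshev's inequality, $\gamma\ge K/32$ except with probability $O(1/K)$, so $\E|a-1|=O(K^{-1/2})$. In both cases $\E(a-\sigma)^2\le2\,\E|a-\sigma|=O(K^{-1/2})$.

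Finally, replace each Gaussian by a normalised sum of $N/\ell^2$ signs. Part (i) is unaffected. The quantity $a$ is bounded, and is continuous in the players' coordinates outside the Gaussian null set where $\|\mathsf X\|=3$ or $\|\mathsf Y\|=3$. By the central limit theorem, (ii) still holds when $N$ is large enough.
\end{proof}

The size of $N$ does not matter, because the bound in Proposition \ref{prop:hide} is independent of it.

\subsection{Assembling the linear system}

\begin{proof}[Proof of Theorem \ref{thm:reduction}]
Let $h=2\lfloor\kappa/\log^6n\rfloor$ and $K=\log^{c_1+9}n$. If $c$ is large enough, these satisfy the hypotheses of Proposition \ref{prop:gadget}. We have $d=O(\kappa/\log^4n)$ and $\rho=O(\log^{c_1+15}n/\kappa)$.

For every $t\in[q]$ and $i\in[D]$, take an independent copy $(M_{ti},\bv_{ti},a_{ti})$ of that construction, with hidden sign $(Z_t)_{ii}$. Let $M_t=\bigoplus_iM_{ti}$, and let $V_t=\bigoplus_i\bv_{ti}$, which has $D$ columns. Then
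\[
\widetilde Z_t:=2V_t^\T M_t^{-1}V_t-I=\mathrm{diag}(a_{t1},\dots,a_{tD})
\]
has norm at most $1$. Put $\psi_t=U_tZ_t\psi_{t-1}$ and $\tilde\psi_t=U_t\widetilde Z_t\tilde\psi_{t-1}$, with $\tilde\psi_0=\psi_0$. The vectors $\psi_t$ are not random and have norm at most $1$. Therefore
\begin{equation}\label{eq:hybrid}
\E\|\tilde\psi_q-\psi_q\|\le\sum_{t=1}^q\E\|(\widetilde Z_t-Z_t)\psi_{t-1}\|=O(qK^{-1/4})=o(1).
\end{equation}

\emph{The equations.} Let $\Gamma$ be a sufficiently large constant multiple of $\sqrt q$, with the constant depending on $\varepsilon$. The unknowns are $\bo\in\R^D$, which is listed first, the vectors $\bw_0,\dots,\bw_q\in\R^D$, and the vectors $\by_1,\dots,\by_q$. Abbreviating $\phi_t=\bw_t/\sqrt d$, the equations are
\begin{gather*}
\phi_0=\frac{\psi_0}{\Gamma\sqrt d},\qquad \frac{\bo}{\Gamma}-\bw_q=0,\\
M_t\by_t-V_t\phi_{t-1}=0,\qquad
\phi_t-U_t(2V_t^\T\by_t-\phi_{t-1})=0\qquad(t\in[q]).
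\end{gather*}
Write this square system as $\mathcal A\bx=\bb_0$. Each block row and block column of $\mathcal A$ has $O(1)$ nonzero blocks, each of norm $O(1)$, so $\|\mathcal A\|=O(1)$. Eliminating $\by_t$ gives $\phi_t=U_t\widetilde Z_t\phi_{t-1}$. The solution therefore satisfies
\begin{equation}\label{eq:solution}
\bo=\tilde\psi_q,\qquad\|\bw_t\|\le1/\Gamma,\qquad\|\by_t\|\le1/\Gamma .
\end{equation}

\emph{The condition number.} Replace $\bb_0$ by any unit vector, and let $\mathbf r_t,\mathbf r'_t$ be its parts in the two equations with index $t$. Then
\[
\by_t=M_t^{-1}V_t\phi_{t-1}+M_t^{-1}\mathbf r_t,\qquad
\phi_t=U_t\widetilde Z_t\phi_{t-1}+2U_tV_t^\T M_t^{-1}\mathbf r_t+\mathbf r_t' .
\]
By Proposition \ref{prop:gadget}(i), $\|\phi_t\|\le\|\phi_{t-1}\|+\sqrt d+1$. Hence $\|\phi_t\|\le3q\sqrt d$. It follows that $\|\bw_t\|,\|\by_t\|\le3qd$ and $\|\bo\|\le4\Gamma qd$. So for all strings and coins,
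\[
\|\mathcal A^{-1}\|=O(q^{3/2}d)=O(\kappa/\log n).
\]

\emph{Dividing the rows.} Write $\mathcal A=\mathcal A_1+\mathcal A_2$, where $\mathcal A_1$ consists of the blocks $M^{(1)}_{ti}$. Introduce new unknowns $\bx'$ and consider
\[
\begin{pmatrix}\mathcal A_1&-I\\\mathcal A_2&I\end{pmatrix}\begin{pmatrix}\bx\\\bx'\end{pmatrix}=\begin{pmatrix}0\\\bb_0\end{pmatrix}.
\]
Given the public coins, the top rows depend only on Alice's strings and the bottom rows only on Bob's. For a right-hand side $(\mathbf r,\mathbf r')$, the solution is $\bx=\mathcal A^{-1}(\mathbf r+\mathbf r')$ and $\bx'=\mathcal A_1\bx-\mathbf r$. So the new matrix has norm $O(1)$, and its inverse has norm $O(\kappa/\log n)$. The matrix $\mathcal A_1$ acts only on the $\by_t$. By \eqref{eq:solution}, all coordinates of the solution outside $\bo$ have total norm $O(\sqrt q/\Gamma)\le\varepsilon/2$.

Multiply all equations by a constant so that the matrix has norm at most $1/2$. Round the entries to $\lceil10\log n\rceil$ binary places, which moves the solution by $o(1)$. Finally, pad to size $n$ with equations that set the extra unknowns to zero. This is possible because the size so far is $O(qDd)=o(n)$. The resulting matrix $A$ has singular values in $[1/\kappa,1]$, and (i) follows from \eqref{eq:hybrid}.

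A protocol on $(A,\bb)$ is also a protocol on the correlated strings, and announcing its output costs $\lceil\log n\rceil$ further bits. Proposition \ref{prop:hide} and the value of $\rho$ give (ii), if $c$ is large enough.
\end{proof}

\section{Lower bounds for matrix problems}\label{sec:lower}

\subsection{Linear regression}

We begin with the standard upper bound, which computes the whole solution.

\begin{prop}\label{prop:upper}
For fixed $\varepsilon>0$, a deterministic protocol of cost $\widetilde O(n\min\{\kappa,n\})$ lets Bob find $\tilde\bx$ with $\|\tilde\bx-\bx_*\|\le\varepsilon\|\bx_*\|$.
\end{prop}

\begin{proof}
If $\kappa\ge n$, Alice sends $(A^{(1)})^\T A^{(1)}$ and $(A^{(1)})^\T\bb^{(1)}$. Otherwise we may assume $\kappa\ge2$, and we use Chebyshev iteration. Put $\theta=(\kappa-1)/(\kappa+1)$ and define $Z$ by $(1+\theta)^2A^\T A=(1+\theta^2)I-2\theta Z$. Then $\|Z\|\le1$. The generating function of the Chebyshev polynomials $\mathcal U_j$ of the second kind gives
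\[
\bx_*=(1+\theta)^2\sum_{j\ge0}\theta^j\bv_j,\qquad\bv_j=\mathcal U_j(Z)A^\T\bb .
\]
Since $\|\mathcal U_j(Z)\|\le j+1$ and $\|A^\T\bb\|\le\|\bx_*\|$, the first $O(\kappa\log\kappa)$ terms suffice. The players compute $A^\T\bb$ exactly and then use $\bv_{j+1}=2Z\bv_j-\bv_{j-1}$, exchanging $O(1)$ vectors per step. A rounding error grows by a factor of at most $j+1$ in $j$ steps, so $O(\log n)$ bits per entry are enough.
\end{proof}

In the next two proofs, let $c$ be the constant of Theorem \ref{thm:reduction} and put
\[
\kappa'=\min\{\kappa,\ n/\log^{3c}n\}.
\]
An instance with parameter $\kappa'$ is also an instance with parameter $\kappa$. We may assume that the protocol under consideration has cost $C\le n^3$.

\begin{proof}[Proof of Theorem \ref{thm:sample}]
The upper bound follows from Proposition \ref{prop:upper} and \eqref{eq:tv}.

For the lower bound, let $D$ be the largest power of two not exceeding $n/\kappa'$. The unit vector $\psi=\mathsf H_DZ_2Z_1\ket+$ of Proposition \ref{prop:dfs} is the value of a sign program of width $D$ and length $2$. Apply Theorem \ref{thm:reduction} with parameter $\kappa'$ and with $\varepsilon=\varepsilon_0:=\varepsilon_{\rm F}/10$.

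By Markov's inequality, the promise $1/2\le\|\bx_*\|\le2$ fails with probability at most $2\varepsilon_0$. By \eqref{eq:tv}, the expected $\ell_1$ distance between $\D_{\bx_*}$ and $\D_{(\psi,0)}$ is at most $4\varepsilon_0$. So the simulation of an $\varepsilon_0$-approximate sampler has error at most $\varepsilon_0+4\varepsilon_0+4\varepsilon_0+\varepsilon_0=\varepsilon_{\rm F}$ as a sampler for $\psi$. Proposition \ref{prop:dfs} gives
\[
(1+C/\kappa'^2)\log^cn=\Omega(D).
\]
Since $D\ge\frac12\log^{3c}n$, we conclude that $C=\widetilde\Omega(D\kappa'^2)=\widetilde\Omega(n\min\{\kappa,n\})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bit}]
Fix an integer $k>2/\delta$, and let $N$ be the largest power of two with $2N+1\le n/\kappa'$. We write distributed $k$-Forrelation as a sign program, using the notation of Definition \ref{defn:forr}.

Let $P=\mathrm{diag}(1,-1)$ and $Q=\mathsf H_2P\mathsf H_2$. These matrices anticommute, so for bits $u,v$,
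\[
Q^uP^vQ^uP^v=(-1)^{uv}I .
\]
Apply this identity in each of the $N$ two-dimensional blocks of $\R^N\otimes\R^2$, once for each of the $b$ positions of $x_{ji}$ and $y_{ji}$. This expresses $S_j\otimes I$ as a product of $4b$ diagonal sign matrices, each known to one player, and fixed orthogonal matrices.

Let $\bu=\ket+\otimes\ket1$. Applying $S_1,\mathsf H_N,\dots,S_k$ to the first factor and then projecting onto $\bu$ sends $\bu$ to $\varphi\bu$. We repeat this $r$ times, where $r$ is a constant with $2^{-r/2}\le\varepsilon/2$. Add one coordinate on which all these steps act trivially, and start from $(\bu,1)/\sqrt2$. After a final fixed contraction, we have a sign program of width $2N+1$ and length $O(\log n)$ with value
\[
\psi=\frac{\varphi^r\ket1+\tau^r\ket2}{\sqrt2},\qquad\tau=2^{-5k}/\sqrt2 .
\]
If $\varphi\ge2^{-5k}$, then $\psi/\|\psi\|$ is within $2^{-r/2}$ of $\ket1$. If $|\varphi|\le2^{-5k}/2$, it is within $2^{-r/2}$ of $\ket2$. In both cases $\|\psi\|\ge\tau^r/\sqrt2$, which is a constant.

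Apply Theorem \ref{thm:reduction} with parameter $\kappa'$ and a sufficiently small constant error. With probability at least $0.99$, the vector $\bx_*/\|\bx_*\|$ is then within $\varepsilon$ of the correct basis vector. The simulating protocol solves distributed $k$-Forrelation with probability at least $0.6$, which a constant number of repetitions raises to $2/3$. By Proposition \ref{prop:forr},
\[
(1+C/\kappa'^2)\log^cn=\Omega(N^{1-\delta/2}).
\]
Since $N=\Theta(n/\kappa')=\Omega(\log^{3c}n)$, this gives $C=\widetilde\Omega(n^{1-\delta/2}\kappa')$, which is $\Omega(n^{1-\delta}\min\{\kappa,n\})$.
\end{proof}

\subsection{Principal component analysis and Hamiltonian simulation}

Both reductions start from a square instance as in Theorem \ref{thm:sample}, with $\kappa\le n$ and $1/2\le\|\bx_*\|\le2$. Let $\widehat A=(A,\,-\bb)$, and let $\widehat A^{(1)},\widehat A^{(2)}$ be the players' rows of $\widehat A$. Then $\|\widehat A\|\le3$. Since $\widehat A\widehat A^\T\succeq AA^\T$, the matrix $\widehat A$ has $n$ singular values that are at least $1/\kappa$. Its kernel is spanned by the unit vector $\bv_0\propto(\bx_*,1)$, whose last coordinate $\alpha$ satisfies $1/5\le\alpha^2\le4/5$.

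Suppose that some known set of coordinates of a unit vector has constant mass and is proportional to $\bx_*$. Then a constant number of sufficiently accurate samples from that vector yields, by rejection, an $\varepsilon_0$-approximate sample from $\bx_*$. This applies in particular to $\bv_0$. All gaps and times below are polynomial in $n$, so rounding the matrices to $O(\log n)$ bits has a negligible effect.

\begin{prob*}[Principal component analysis]
The rows of a matrix with $n$ columns are divided between Alice and Bob. Its two largest singular values satisfy $\sigma_2^2\le(1-\Delta)\sigma_1^2$. The goal is to sample from the top right singular vector.
\end{prob*}

\begin{prop}
If $\Delta^{-1/2}\ge\log^{c+1}n$, then principal component analysis with a sufficiently small constant error requires $\widetilde\Omega(n\min\{\Delta^{-1/2},n\})$ bits.
\end{prop}

\begin{proof}
Player $i$ takes the rows of $\big(I-(\widehat A^{(i)})^\T\widehat A^{(i)}/9\big)^{1/2}$. The stacked matrix has Gram matrix $2I-\widehat A^\T\widehat A/9$. Its top right singular vector is $\bv_0$, and its relative gap is at least $1/(18\kappa^2)$. Apply Theorem \ref{thm:sample} in dimension $n-1$ with $\kappa=\min\{\Delta^{-1/2}/5,\,n-1\}$.
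\end{proof}

\begin{prob*}[Hamiltonian simulation]
Alice and Bob hold real symmetric $n\times n$ matrices $H^{(1)}$ and $H^{(2)}$ of norm at most $1$. Given a time $t$ and a basis vector $\bff$ known to both, the goal is to sample from $e^{i(H^{(1)}+H^{(2)})t}\bff$.
\end{prob*}

\begin{prop}
If $t\ge\log^{c+1}n$, then Hamiltonian simulation with a sufficiently small constant error requires $\widetilde\Omega(n\min\{t,n\})$ bits.
\end{prop}

\begin{proof}
Let
\[
H_0=\begin{pmatrix}0&\widehat A\\\widehat A^\T&0\end{pmatrix}\oplus0,
\]
and let $\bff$ span the one-dimensional last summand. The kernel of $H_0$ is spanned by $\bff$ and $\bv_0$, and $\|H_0^+\|\le\kappa$. Let $P$ be the projection onto this kernel. Let $\be$ be the basis vector that corresponds to the last column of $\widehat A$, and put $V=\omega(\bff\be^\T+\be\bff^\T)$ with $0<\omega\le1$. Then $PVP=\omega\alpha(\bff\bv_0^\T+\bv_0\bff^\T)$, so
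\[
\psi(\tau):=e^{i\tau PVP}\bff=\cos(\omega\alpha\tau)\,\bff+i\sin(\omega\alpha\tau)\,\bv_0 .
\]
The vector $\phi=\psi-H_0^+V\psi$ satisfies $\|\phi-\psi\|\le\omega\kappa$ and
\[
\|\phi'-i(H_0+V)\phi\|=\|(VH_0^+V-H_0^+VPV)\psi\|\le2\omega^2\kappa .
\]
Integrating up to $\tau=1/\omega$ gives $\|e^{i(H_0+V)/\omega}\bff-\psi(1/\omega)\|\le4\omega\kappa$.

Take $\omega$ to be a small constant times $1/\kappa$. The part of $\psi(1/\omega)$ that is proportional to $\bx_*$ has mass $(1-\alpha^2)\sin^2\alpha=\Omega(1)$. The matrix $H_0+V$ is a sum of two symmetric matrices of norm at most $4$, one known to each player. After scaling by $1/(\omega t)$, it is an instance for any time $t\ge4/\omega$. Apply Theorem \ref{thm:sample} in dimension $\lfloor n/2\rfloor-1$ with $\kappa=\Theta(\min\{t,n\})$.
\end{proof}

\section{Conclusions and open problems}\label{sec:open}

We determined, up to polylogarithmic factors, the two-party communication complexity of sampling from the solution of a linear regression, at small constant error and for $\kappa\ge\log^cn$. In the worst case, classical players may as well compute the whole solution. Several questions remain.

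\begin{enumerate}
\item Can the factor $n^\delta$ in Theorem \ref{thm:bit} be made polylogarithmic? It comes only from Proposition \ref{prop:forr}.
\item Our bounds are for two players. What is the joint dependence on $n$, $\kappa$ and the number of players in the coordinator model of \cite{mande}?
\item Our bounds are in terms of $n$ and $\kappa$, and do not improve the dependence on $\kappa_\F=\|A\|_\F\|A^+\|$. Is the two-party bound $\widetilde\Omega(\kappa_\F^2)$ of \cite{mande} tight when $\kappa$ is unrestricted?
\end{enumerate}

\begin{thebibliography}{99}

\bibitem{tang} E. Tang. A quantum-inspired classical algorithm for recommendation systems. STOC (2019).

\bibitem{chia} N.-H. Chia, A. Gily\'en, T. Li, H.-H. Lin, E. Tang, and C. Wang. Sampling-based sublinear low-rank matrix arithmetic framework for dequantizing quantum machine learning. Journal of the ACM 69 (2022).

\bibitem{bakshi} A. Bakshi and E. Tang. An improved classical singular value transformation for quantum machine learning. SODA (2024).

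\bibitem{mande} N. S. Mande and C. Shao. Lower bounds for quantum-inspired classical algorithms via communication complexity. arXiv:2402.15686 (2024).

\bibitem{gronlund} A. Gr{\o}nlund and K. G. Larsen. An exponential separation between quantum and quantum-inspired classical algorithms for linear systems. arXiv:2411.02087 (2024).

\bibitem{chakrabarti} S. Chakrabarti, D. Herman, J. L. Kim, and G. Ozgul. The quartic gap between quantum and dequantized algorithms for linear algebra is tight. arXiv:2610.42069 (2026).

\bibitem{ms} A. Montanaro and C. Shao. Quantum communication complexity of linear regression. ACM Transactions on Computation Theory 16 (2024).

\bibitem{vww} S. S. Vempala, R. Wang, and D. P. Woodruff. The communication complexity of optimization. SODA (2020).

\bibitem{alistarh} D. Alistarh and J. H. Korhonen. Towards tight communication lower bounds for distributed optimisation. arXiv:2010.08222 (2020).

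\bibitem{ghadiri} M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. P. Woodruff, and G. Ye. Improving the bit complexity of communication for distributed convex optimization. arXiv:2403.19146 (2024).

\bibitem{dagan} Y. Dagan, G. Kur, and O. Shamir. Space lower bounds for linear prediction in the streaming model. COLT (2019).

\bibitem{arjevani} Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. NeurIPS (2015).

\bibitem{derezinski} M. Derezi\'nski, E. N. Epperly, and R. A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842 (2026).

\bibitem{hhl} A. W. Harrow, A. Hassidim, and S. Lloyd. Quantum algorithm for linear systems of equations. Physical Review Letters 103, 150502 (2009).

\bibitem{hlps} U. Hadar, J. Liu, Y. Polyanskiy, and O. Shayevitz. Communication complexity of estimating correlations. STOC (2019).

\bibitem{bbcr} B. Barak, M. Braverman, X. Chen, and A. Rao. How to compress interactive communication. SIAM Journal on Computing 42 (2013).

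\bibitem{hutch} R. A. Meyer, C. Musco, C. Musco, and D. P. Woodruff. Hutch++: optimal stochastic trace estimation. SOSA (2021).

\bibitem{zwj} Y. Zhang, M. J. Wainwright, and M. I. Jordan. Distributed estimation of generalized matrix rank: efficient algorithms and lower bounds. ICML (2015).

\bibitem{newman} D. J. Newman. Rational approximation to $|x|$. Michigan Mathematical Journal 11 (1964).

\bibitem{kaplan} D. B. Kaplan. A method for simulating chiral fermions on the lattice. Physics Letters B 288 (1992).

\bibitem{chiu} T.-W. Chiu. Optimal lattice domain-wall fermions. Physical Review Letters 90, 071601 (2003).

\bibitem{montanaro} A. Montanaro. Quantum states cannot be transmitted efficiently classically. Quantum 3, 154 (2019).

\bibitem{aa} S. Aaronson and A. Ambainis. Forrelation: a problem that optimally separates quantum from classical computing. STOC (2015).

\bibitem{bansal} N. Bansal and M. Sinha. $k$-Forrelation optimally separates quantum and classical query complexity. STOC (2021).

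\bibitem{cfkmp} A. Chattopadhyay, Y. Filmus, S. Koroth, O. Meir, and T. Pitassi. Query-to-communication lifting using low-discrepancy gadgets. SIAM Journal on Computing 50 (2021).

\bibitem{ssw} A. A. Sherstov, A. A. Storozhenko, and P. Wu. An optimal separation of randomized and quantum query complexity. STOC (2021).

\bibitem{taovu} T. Tao and V. Vu. Random matrices: sharp concentration of eigenvalues. Random Matrices: Theory and Applications 2 (2013).

\bibitem{cflw} T. Claeys, B. Fahs, G. Lambert, and C. Webb. How much can the eigenvalues of a random Hermitian matrix fluctuate? Duke Mathematical Journal 170 (2021).

\end{thebibliography}

\end{document}
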